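# A GRAM MATRIX PROOF OF THE TREE-SPARSE KKT FACTORIZATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Steinbach's recursion factors the KKT matrix of a linearly constrained multistage convex stochastic program. When the node dimensions and the number of global constraints are bounded, its cost is linear in the size of the scenario tree. The method rests on the theorem that, under three rank conditions and a node-wise curvature condition, all pivot blocks of the recursion are positive definite. We give a short proof of this theorem under the same conditions. The pivot of the global constraints, which takes up most of the original proof, is shown to be a Gram matrix of the global constraint rows after multiples of the dynamic equations have been added to them.

*Mathematics Subject Classification.* 90C15, 65F05.

*Key words and phrases.* Multistage stochastic programs, tree-sparse KKT systems, Gram matrices.

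## 1. Introduction

An interior point method for a multistage stochastic program spends most of its time on linear systems that grow with the scenario tree. Steinbach [9] solves these systems by projecting out the local constraints and then eliminating the nodes from the leaves to the root. His main theoretical result [9, Lemma 4] says that this process cannot break down under his regularity conditions. The two pivots at each node are positive definite, and so is the final pivot $X$, which belongs to the global constraints. The approach is developed further in [10, 7], and Riccati recursions for trees with explicit dynamics are given in [5, 8].

The node pivots are handled by a brief induction, which we take from [9]. The difficulty lies in $X$, to which every node adds one matrix and from which it subtracts another. In [9], $X$ is expressed through the inverse of a KKT submatrix, and the range of a block of that inverse is determined to obtain non-singularity. A second argument, with orthogonal projections, gives the sign. The general results on saddle-point factorizations in [3] and [2, Prop. 1] do not cover the situation, because they assume a positive definite Hessian block and use other elimination orders.

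We replace both arguments for $X$ by the identity

$$X=(F+WG)\,\tilde H^{-1}(F+WG)^*. \tag{1}$$

Here $G$ and $F$ are the projected matrices of the dynamics and of the global constraints, $\tilde H$ is the block diagonal matrix of primal pivots, and $W$ consists of elimination coefficients. Since $F+WG$ agrees with $F$ on the null space of $G$, the assumed rank condition gives $X>0$ at once.

The tool behind (1) is the classical Gram–Schmidt step, and the projection used in [9] for the sign of $X$ is the same one. Gramians also occur in the sweep method for control problems with terminal constraints [4]. What we add is the observation that the Gram–Schmidt residuals of all nodes are the block columns of the single matrix $F+WG$.

Sects. 2 and 3 state the problem, the assumptions and the KKT matrix. Sect. 4 describes the algorithm, proves the theorem, and deduces the factorization and its cost. Sect. 5 compares the proof with other arguments. Our proofs use no result from the literature.

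## 2. Problem class

**2.1. Multistage convex stochastic programs.** Let $V=\{0,\dots,J\}$ be the node set of a tree with root $0$. Node $j$ has the set of children $S(j)$ and, if $j\ne0$, the parent $\pi(j)<j$. With variables $x_j\in\mathbf R^{n_j}$ and convex $C^2$ functions $\varphi_j$, the problem is

$$
\begin{aligned}
\min_x\quad &\sum_{j\in V}\varphi_j(x_j)\\
\text{s.t.}\quad &\bar G_jx_{\pi(j)}+h_j=\bar P_jx_j &&\forall j\in V &&\text{(dynamics)},\\
&F_j^xx_j+e_j^x=0 &&\forall j\in V &&\text{(local constraints)},\\
&F_j^rx_j\in[r_{lj},r_{uj}],\quad x_j\in[b_{lj},b_{uj}] &&\forall j\in V &&\text{(ranges and bounds)},\\
&\sum_{j\in V}\bar F_jx_j+e_V=0 && &&\text{(global constraints)}.
\end{aligned}
$$

The term with $\bar G_0$ is absent, and limits may be infinite. The positive node probabilities are included in $\varphi_j$ and $\bar F_j$. The matrices $\bar P_j,F_j^x,F_j^r,\bar F_j$ have $l_j,l_j^x,l_j^r,m$ rows, respectively.

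Put $F^x=\operatorname{Diag}(F_j^x)$ and $\bar F=(\bar F_0\ \cdots\ \bar F_J)$, and let $\bar G$ be the matrix of the dynamics. Its block column $j$ contains $-\bar P_j$ in row $j$, the blocks $\bar G_k$ in the rows $k\in S(j)$, and zeros elsewhere.

*Notation.* A star denotes transposition, $N(\cdot)$ is the null space, and $M>0$ means that $M$ is symmetric positive definite. Blocks may be empty. Overbars mark matrices that will later be projected.

**2.2. Regularity conditions.** Let $\xi$ be the point at which the Hessians are evaluated. Let $\mathcal N_j$ be the space of all
$$u\in N(F_j^x)\cap\bigcap_{k\in S(j)}N(\bar G_k)$$
such that every component of $u$ or $F_j^ru$ that has a finite limit is zero. We assume the following.

(A1.1) Every $F_j^x$ has rank $l_j^x$.

(A1.2) Every $\bar P_j$ maps $N(F_j^x)$ onto $\mathbf R^{l_j}$.

(A1.3) $\bar F$ maps $N(F^x)\cap N(\bar G)$ onto $\mathbf R^m$.

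(A2) Every $\nabla^2\varphi_j(\xi_j)$ is positive definite on $\mathcal N_j$.

The first three conditions are those of [9]. The last is condition (A2\*) of [9], which is imposed there uniformly on the feasible set but is needed only at $\xi$.

## 3. Interior point approach

Once the slacks are eliminated, a primal-dual Newton step at $\xi$ requires the solution of a system with the matrix

$$
\bar\Omega=\begin{bmatrix}\bar H&A^*\\A&0\end{bmatrix},\qquad
A=\begin{bmatrix}\bar G\\F^x\\\bar F\end{bmatrix},\qquad
\bar H=\operatorname{Diag}(\bar H_j),
$$

where

$$\bar H_j=\nabla^2\varphi_j(\xi_j)+\Phi_j+F_j^{r*}\Psi_jF_j^r. \tag{2}$$

The barrier matrices $\Phi_j$ and $\Psi_j$ are diagonal. A diagonal entry is positive if the corresponding component of $x_j$ or $F_j^rx_j$ has a finite limit, and is zero otherwise. We need no other property of the interior point method.

## 4. Tree-sparse factorization

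**4.1. Projection.** By (A1.1) we can write $F_j^x=L_j^x\,(I\ \ 0)\,U_j$ with non-singular $L_j^x$ and $U_j$. Let $Q_j$ consist of the last $n_j-l_j^x$ columns of $U_j^{-1}$. These columns form a basis of $N(F_j^x)$. The projected blocks are

$$H_j=Q_j^*\bar H_jQ_j,\qquad P_j=\bar P_jQ_j,\qquad G_j=\bar G_jQ_{\pi(j)},\qquad F_j=\bar F_jQ_j.$$

We assemble them into $H,G,F$ in the same way as their barred counterparts. In these coordinates, (A1.2) says that every $P_j$ is onto, and (A1.3) says that $F$ maps $N(G)$ onto $\mathbf R^m$.

**4.2. Recursion.** At each node the algorithm eliminates the primal variable and then the multiplier $\lambda_j$ of the dynamic equation. For $j=J,\dots,0$ it forms

$$\tilde H_j=H_j+\sum_{k\in S(j)}G_k^*Y_k^{-1}G_k,\qquad Y_j=P_j\tilde H_j^{-1}P_j^*, \tag{3}$$

$$\tilde F_j=F_j+\sum_{k\in S(j)}W_kG_k,\qquad W_j=\tilde F_j\tilde H_j^{-1}P_j^*Y_j^{-1}. \tag{4}$$

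The global multiplier $\mu$ is eliminated last, with the pivot

$$X=\sum_{j\in V}\bigl(\tilde F_j\tilde H_j^{-1}\tilde F_j^*-W_jY_jW_j^*\bigr). \tag{5}$$

These are steps 8–19 of [9, Table 1] with the Cholesky factors multiplied out. In the notation used there, $\tilde H_j$ is the block $H_{j22}$ after the updates from the children, $Y_j=\hat Y_j$, $W_j=\hat Z_j\hat Y_j^{-1}$, and $X=X_\emptyset$. We write $\tilde H=\operatorname{Diag}(\tilde H_j)$ and $W=(W_0\ \cdots\ W_J)$.

**Theorem 1** (Steinbach [9, Lemma 4]). *Under (A1.1)–(A1.3) and (A2), the recursion (3)–(5) is well defined, and all the matrices $\tilde H_j$, $Y_j$ and $X$ are positive definite.*

*Proof.* (a) We use induction from the leaves. Suppose that $Y_k>0$ for all $k\in S(j)$, and let $u=Q_jv$. By (2) and (3),

$$v^*\tilde H_jv=u^*\nabla^2\varphi_j(\xi_j)u+u^*\Phi_ju+(F_j^ru)^*\Psi_j(F_j^ru)+\sum_{k\in S(j)}(\bar G_ku)^*Y_k^{-1}(\bar G_ku). \tag{6}$$

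All terms are nonnegative. If those after the first vanish, then $u\in\mathcal N_j$, and by (A2) the first is positive unless $v=0$. Thus $\tilde H_j>0$. Since $P_j$ is onto, $Y_j>0$ as well.

(b) Put $R_j=\tilde F_j-W_jP_j$. The definition of $W_j$ says that $R_j\tilde H_j^{-1}P_j^*=0$. When we substitute $\tilde F_j=R_j+W_jP_j$ into (5), the cross terms therefore vanish, leaving

$$X=\sum_{j\in V}R_j\tilde H_j^{-1}R_j^*.$$

By (4), $R_j=F_j+\sum_{k\in S(j)}W_kG_k-W_jP_j$, which is block column $j$ of $F+WG$. This proves (1). The matrix $F+WG$ agrees with $F$ on $N(G)$, so it is onto by (A1.3). Hence $X>0$. □

**4.3. Factors and complexity.** For completeness we verify that the recursion factors the KKT matrix at the cost stated in [9]. Let $\hat l=\max_j\max(n_j,l_j^r,m)$.

**Corollary 2.** *Under the conditions of Theorem 1, $\bar\Omega$ is non-singular. Projection and recursion yield a symmetric factorization of $\bar\Omega$ in $O(\hat l^3|V|)$ arithmetic operations. Each system with this matrix can then be solved in $O(\hat l^2|V|)$ operations.*

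*Proof.* Put $P=\operatorname{Diag}(P_j)$, $Y=\operatorname{Diag}(Y_j)$, $\tilde F=(\tilde F_0\ \cdots\ \tilde F_J)$ and $\Gamma=G+P$. Thus $\Gamma$ has the blocks $G_j$ in the positions $(j,\pi(j))$ and zeros elsewhere. Equations (3)–(5) read

$$
\begin{gathered}
\tilde H=H+\Gamma^*Y^{-1}\Gamma,\qquad Y=P\tilde H^{-1}P^*,\qquad \tilde F=F+W\Gamma,\\
WY=\tilde F\tilde H^{-1}P^*,\qquad X=\tilde F\tilde H^{-1}\tilde F^*-WYW^*.
\end{gathered} \tag{7}
$$

Together with $G=\Gamma-P$, these are the six block equations of

$$
\Omega:=\begin{bmatrix}H&G^*&F^*\\G&0&0\\F&0&0\end{bmatrix}
=\Lambda\begin{bmatrix}\tilde H&&\\&-Y&\\&&-X\end{bmatrix}\Lambda^*,\qquad
\Lambda=\begin{bmatrix}I&-\Gamma^*Y^{-1}&0\\-P\tilde H^{-1}&I&0\\\tilde F\tilde H^{-1}&-W&I\end{bmatrix}. \tag{8}
$$

In the order $x_J,\lambda_J,\dots,x_0,\lambda_0,\mu$, the factor $\Lambda$ is unit lower triangular. It has at most four off-diagonal blocks per node.

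To pass to $\bar\Omega$, multiply its columns for $x_j$ by $U_j^{-1}$ and its local constraint rows by $(L_j^x)^{-1}$, and apply the transposed operations to keep the symmetry. The local constraint blocks become $(I\ \ 0)$. List first the coordinates fixed by these constraints, and then their multipliers. The matrix becomes

$$
\begin{bmatrix}E&I&C^*\\I&0&0\\C&0&\Omega\end{bmatrix}
=\begin{bmatrix}I&0&0\\0&I&0\\0&C&I\end{bmatrix}
\begin{bmatrix}E&I&0\\I&0&0\\0&0&\Omega\end{bmatrix}
\begin{bmatrix}I&0&0\\0&I&C^*\\0&0&I\end{bmatrix}. \tag{9}
$$

Here $E$ is block diagonal, and $C$ has at most four blocks per node, coming from $\bar H_j,\bar G_j,\bar P_j,\bar F_j$. The pivot $\left[\begin{smallmatrix}E&I\\I&0\end{smallmatrix}\right]$ has the inverse $\left[\begin{smallmatrix}0&I\\I&-E\end{smallmatrix}\right]$. By Theorem 1, all factors in (8) and (9) are therefore non-singular.

Since $l_j,l_j^x\le n_j$, no node block has more than $\hat l$ rows or columns. Charge each summand in (3) and (4) to the child $k$. Every node then requires a bounded number of dense matrix operations for the factorization, and a bounded number of matrix-vector operations for a solution. □

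*Necessity of the conditions.* Given (A1.1), the other three conditions are also necessary for the conclusion of Theorem 1. If all pivots are positive definite, then (6) gives (A2), and $Y_j>0$ gives (A1.2). Moreover, $\Omega$ is non-singular by (8), so $\binom GF$ is onto, which gives (A1.3).

*Semidefinite dual blocks.* It is remarked in [9] that the lower right zero block of $\Omega$ may be replaced by $-D$, where

$$D=\begin{bmatrix}Y^0&-Z^{0*}\\-Z^0&X^0\end{bmatrix}$$

is positive semidefinite and $Y^0$ is block diagonal. Our proof covers this case too. The matrices $Y^0,Z^0,X^0$ are added to the expressions for $Y,WY,X$ in (7), respectively. Part (a) is unaffected, and expanding $(\tilde F-WP)\tilde H^{-1}(\tilde F-WP)^*$ gives

$$X=(F+WG)\tilde H^{-1}(F+WG)^*+(W\ \ I)\,D\,(W\ \ I)^*>0.$$

## 5. Conclusions

The proof of Theorem 1 uses only the formulas of the recursion, and it invokes each of (A2), (A1.2) and (A1.3) once. Part (a) is Steinbach's induction, so the simplification lies in part (b).

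The corresponding part of [9] takes four steps. It identifies $X$ with $FMF^*$, where $M$ is the leading block of the inverse of $\left[\begin{smallmatrix}H&G^*\\G&0\end{smallmatrix}\right]$. It shows that the range of $M$ is $N(G)$. It infers that $X$ is non-singular, which tacitly uses that $M$ is semidefinite (this is true, since $M=MHM$). Finally it returns to the node formulas to find the sign of $X$. Identity (1) shows that the computation in the last step already yields the rank, so the first three steps can be dropped. This comparison refers to [9]; we did not have access to the full texts of [7, 10].

Two standard tools give other routes to $X>0$. One is the inertia theorem for KKT matrices [6]; inertia arguments appear in related settings in [2, 11]. The other is the energy argument, in which the KKT equations are tested against their own solution; see [1] and [8, Prop. 1]. Both routes must first identify $-X$ as the Schur complement of a non-singular KKT submatrix, which amounts to proving (8), and must then add an argument about the assembled indefinite system. The proof of Theorem 1 given here needs neither step and involves no indefinite matrix.
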